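\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\begin{document}

\title{Constant Lower Bounds for Approximate EFX\\ with $2n+1$ Additive Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate EFX with $2n+1$ Chores}
\institute{}
\maketitle

\begin{abstract}
Kobayashi, Mahara, and Sakamoto proved that $n$ agents with additive costs can
divide any $2n$ chores in an EFX way. We show that for every $n\geq8$, a single
further chore can rule out even approximate EFX, by a factor that does not
depend on $n$: some instance with $2n+1$ chores and at most three types of agents
has no $\alpha$-EFX allocation for any $\alpha<1.06$. For eight agents and
seventeen chores we obtain the larger bound $(1+\sqrt2)/2\approx1.207$. The best
previous lower bound for additive chores, with any number of agents and chores,
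was below $1.11$ and concerned four agents, and the counterexamples of He and
Tao for general $n$ have $(1+O(1/n))$-EFX allocations. We also show that $2n+1$
chores do have an EFX allocation if all agents agree on a set of $n-1$ costliest
chores, as they do in those counterexamples. No proof uses a computer.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An allocation of indivisible chores is envy-free up to any item (EFX) if every
agent, after dropping an arbitrary chore of its own, finds its bundle no
costlier than any other bundle \cite{Caragiannis}. It is $\alpha$-EFX if this
holds up to a factor $\alpha\geq1$. For additive costs, exact EFX allocations
exist when there are $n$ agents and $m\leq2n$ chores \cite{KMS}, and $2$-EFX
allocations always exist \cite{GargMurhekar}. He and Tao \cite{HeTao} showed that
exact EFX can fail for every $n\geq4$. Zhang \cite{Zhang}, who settled three
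agents with seven or eight chores, observed that their instances have more than
$3n$ chores and leave the cases $m=2n+1$ and $m=2n+2$ open. Qin, Fang, Li, Liu,
and Chen \cite{Qin} then found an instance with four agents and ten chores whose
best factor lies between $1.10$ and $1.11$.

These results do not say whether the failure of EFX is substantial when there
are many agents. In the instances of He and Tao the best factor tends to $1$ as
$n$ grows, and one might expect that a large group can always absorb one chore
beyond $2n$ at a negligible loss. We show that it cannot.

\subsection{Results}
\label{subsec:results}

All costs are nonnegative and additive, and all chores must be allocated. Two
agents have the same \emph{type} if they have the same cost function.

\begin{theorem}
\label{thm:uniform}
For every $n\geq8$ there is an instance with $n$ agents of at most three types
and $2n+1$ chores that has no $\alpha$-EFX allocation for any $\alpha<1.06$. Its
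costs are integers between $0$ and $1000$.
\end{theorem}

\begin{theorem}
\label{thm:eight}
There is an instance with eight agents of two types and seventeen chores that has
an $\alpha$-EFX allocation if and only if $\alpha\geq(1+\sqrt2)/2$.
\end{theorem}

So for every $n\geq8$, the best factor that can be guaranteed jumps from $1$ to
at least $1.06$ between $m=2n$ and $m=2n+1$. Over all $n$ and $m$, it lies
between $1.207$ and $2$. Both lower bounds also hold with more chores and with
strictly positive costs (Remark~\ref{rem:robust}).

The instances of He and Tao contain $n-1$ chores that are costliest for every
agent. Our last result shows that no instance of this kind could prove the two
theorems.

\begin{theorem}
\label{thm:top}
Let there be $n$ agents and $2n+1$ chores. Suppose that there is a set $S$ of
$n-1$ chores such that every agent finds every chore in $S$ at least as costly as
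every chore outside $S$. Then an EFX allocation exists.
\end{theorem}

\subsection{Approach}
\label{subsec:approach}

Many chores in our instances are \emph{common} and cost $1$ for everybody. There
are two small groups of identical agents. Each group has its own set of cheap
\emph{home} chores, one more than it has members. These chores cost more than $1$
for everybody else.

We first show, by counting chores, that no common chore can be a bundle by
itself. This leaves two possibilities. A group may divide its home chores among
its members and take nothing else. Then one of these bundles is moderately cheap
for the other agents, who are left with too many common chores. Otherwise the
allocation consists of $n-1$ pairs and one triple. Each group would need the
triple for its spare home chore, so some agent has to take a home chore of
another group, and we show that this also creates too much envy.

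Two groups of four agents give Theorem~\ref{thm:eight}. Larger groups give
smaller factors, since the home chores of a group must cost less than $1$ in
total. For Theorem~\ref{thm:uniform} and large $n$, we therefore fix two groups
of six and put all further agents into a third group with only three home chores.
The main difficulty is to keep this large group from helping. We choose its costs
so that it cannot take a spare home chore into a pair or a triple, and so that
the relief it can give to an overloaded group is bounded independently of its
size.

\subsection{Related Work}
\label{subsec:related}

\paragraph{Exact EFX for additive chores.}
Besides the case $m\leq2n$, Kobayashi, Mahara, and Sakamoto \cite{KMS} proved
existence when all agents but one rank the chores identically. The proof of
Theorem~\ref{thm:top} is their algorithm for $m\leq2n$, started from a different
partition. For three agents, Zhang proved existence for at most eight chores
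\cite{Zhang} and for cost matrices of rank at most two \cite{ZhangRank}.

The closest earlier construction is that of He and Tao \cite{HeTao}. From it we
take the idea of combining $n-1$ common chores with two groups that each have
their own cheap chores. Their bi-valued instance separating EFX from Pareto
optimality even has the same numbers of chores as our instances with two groups,
but it has an EFX allocation. Our instances differ in that the home chores of
other groups cost \emph{more} than the common chores, and in the third group.

In their counterexample for general $n$, the common chores cost $r=s(s+3)/2$,
where $s=2\lceil n/2\rceil+1$. Each group has $s$ chores that cost $1$ for it and
$s+2$ for the other group. Give all cheap chores of the first group to one of its
members, a common chore to everybody else, and all cheap chores of the second
group to one of its members. This allocation is $(1+2/(s+3))$-EFX.

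\paragraph{Approximate EFX.}
Zhou and Wu \cite{ZhouWu} obtained the factor $O(n^2)$ for additive costs. Garg,
Murhekar, and Qin \cite{GMQ} reduced it to $4$, and Garg and Murhekar
\cite{GargMurhekar} to $2$. For costs that are not additive, Christoforidis and
Santorinaios \cite{CS} gave counterexamples to EFX, and Christoforidis
\cite{Christoforidis} gave constant lower bounds, among them $20/19$ for
submodular costs. To our knowledge, the best previous lower bound for additive
costs is the one of Qin et al.\ \cite[Theorem~D.1]{Qin}, and no additive lower
bound was known that stays away from $1$ as $n$ grows.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} fixes the notation. Section~\ref{sec:instances}
defines a family of instances, and Section~\ref{sec:nonexistence} shows that a
few inequalities between its parameters exclude $\alpha$-EFX allocations.
Section~\ref{sec:bounds} chooses the parameters for Theorems~\ref{thm:uniform}
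and~\ref{thm:eight}. Section~\ref{sec:top} proves Theorem~\ref{thm:top}, and
Section~\ref{sec:discussion} says what our results do not cover.

\section{Preliminaries}
\label{sec:preliminaries}

Let $N$ be a set of $n$ agents and $M$ a set of $m$ chores. Chore $g$ costs
$c_i(g)\geq0$ for agent $i$, and $c_i(Y)=\sum_{g\in Y}c_i(g)$. An allocation
$X=(X_i)_{i\in N}$ is a partition of $M$ into possibly empty bundles. Agent $i$
\emph{holds} $X_i$ and the chores in it. Bundles of one, two and three chores are
called \emph{singletons}, \emph{pairs} and \emph{triples}. Let
$\tau_i(\varnothing)=0$ and
\[
  \tau_i(Y)=\max_{g\in Y}c_i(Y\setminus\{g\})\qquad\text{for }Y\neq\varnothing.
\]
Thus $\tau_i(Y)\geq c_i(Z)$ for every proper subset $Z$ of $Y$. We call
$\tau_i(X_i)$ the \emph{residual} of agent $i$.

\begin{definition}[$\alpha$-EFX]
Let $\alpha\geq1$. An allocation $X$ is \emph{$\alpha$-EFX} if
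\[
  \tau_i(X_i)\leq\alpha\,c_i(X_j)\qquad\text{for all }i,j\in N.
\]
It is \emph{EFX} if it is $1$-EFX.
\end{definition}

\begin{remark}[More chores, positive costs]
\label{rem:robust}
Fix $\alpha$ and an instance without an $\alpha$-EFX allocation. Adding chores of
cost zero for all agents creates no such allocation, because deleting them again
changes no cost and increases no residual. Moreover, each of the finitely many
allocations fails by a strict inequality. So all of them still fail if every zero
cost is replaced by a sufficiently small $\varepsilon>0$.
\end{remark}

\section{The Instances}
\label{sec:instances}

\subsection{Agents, Chores and Costs}

The agents form groups $N_A$, $N_B$ and $N_D$ of sizes $p$, $q$ and $k$, so that
$n=p+q+k$. We use two shapes:
\begin{itemize}
\item \emph{two groups}: $k=0$, $q\geq4$ and $p\in\{q,q+1\}$;
\item \emph{three groups}: $p=q=6$ and $k\geq4$.
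\end{itemize}
The \emph{home} chores of the groups are
\[
  A=\{a_0,\ldots,a_p\},\qquad B=\{b_0,\ldots,b_q\},\qquad D=\{d_0,d_1,d_2\},
\]
except that $D=\varnothing$ if $k=0$. In addition there is a set $S$ of
\emph{common} chores, with $|S|=n-1$ for two groups and $|S|=2k+8$ for three
groups. In both shapes $m=2n+1$. Table~\ref{tab:costs} gives the costs in terms
of positive parameters $t,h,u,h_1,\ldots,h_4$.

\begin{table}[ht]
\centering
\caption{The cost of each chore for an agent of each group. With two groups, the
last row and the chores $d_0,d_1,d_2$ are absent.}
\label{tab:costs}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lccccccccccc@{}}
\toprule
 & $a_0$ & $a_1$ & $a_2$ & $a_3,\ldots,a_p$
 & $b_0$ & $b_1$ & $b_2$ & $b_3,\ldots,b_q$ & $d_0$ & $d_1,d_2$ & $S$\\
\midrule
$N_A$ & $0$  & $t$   & $t$   & $t$  & $10$ & $h$   & $h$   & $10$ & $10$ & $10$ & $1$\\
$N_B$ & $10$ & $h$   & $h$   & $10$ & $0$  & $t$   & $t$   & $t$  & $10$ & $10$ & $1$\\
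$N_D$ & $10$ & $h_1$ & $h_2$ & $10$ & $10$ & $h_3$ & $h_4$ & $10$ & $0$  & $u$  & $1$\\
\bottomrule
\end{tabular}
\end{table}

For an agent of $N_T$, where $T\in\{A,B,D\}$, all chores outside $T$ are
\emph{foreign}; this includes the common chores. The four chores
$a_1,a_2,b_1,b_2$ are \emph{marked}.

\subsection{Conditions on the Parameters}

Let $\ell=p$ for two groups with $p=q$, let $\ell=\lfloor p/2\rfloor$ for two
groups with $p=q+1$, and let $\ell=2$ for three groups. Given $\alpha\geq1$, we
require
\begin{align}
  \alpha&<1+t, & \alpha pt&<1, \label{eq:t}\\
  \alpha(1+t)&<h, & \alpha h&<1+\ell t. \label{eq:h}
\end{align}
For three groups we put $h_0=1$ and also require
\begin{align}
  \alpha&<1+u, & 2\alpha u&<1, \label{eq:u}\\
  \alpha(h_{j-1}+2u)&<h_j\quad(j=1,\ldots,4), & \alpha h_4&<2. \label{eq:hj}
\end{align}
Since $p\geq4$ and $\ell\leq p$, these conditions imply
\begin{equation}
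  \alpha<5/4,\qquad h>1,\qquad \alpha h<2,
  \label{eq:derived}
\end{equation}
and, for three groups, $1<h_1<h_2<h_3<h_4<2$. In particular, every foreign chore
costs at least $1$, and every cost other than $10$ is less than $2$.

\begin{proposition}
\label{prop:main}
Suppose that \eqref{eq:t} and \eqref{eq:h} hold, and, for three groups, also
\eqref{eq:u} and \eqref{eq:hj}. Then the instance has no $\alpha$-EFX allocation.
\end{proposition}

\section{Nonexistence}
\label{sec:nonexistence}

In this section the hypotheses of Proposition~\ref{prop:main} hold, and we assume
for a contradiction that $X$ is an $\alpha$-EFX allocation. A group $N_T$ is
\emph{low} if some nonempty bundle of $X$ is a subset of $T$, no matter who holds
it.

\subsection{Singletons}

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] No bundle is empty.
\item[(b)] An agent that holds at least two chores holds none that costs $10$ for
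it.
\item[(c)] If $N_T$ is low, then each of its agents holds a singleton or a subset
of $T$.
\item[(d)] An agent with residual less than $2$ holds at most two foreign chores,
and at most one if it also holds one of its home chores.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $m>n$, some agent holds at least two chores. Only one chore costs zero for
this agent, so its residual is positive. Hence every bundle has positive cost for
it.

(b) Fix an agent, and let $L$ be the number of chores that cost $10$ for it. For
two groups $L\leq p-1\leq(n-1)/2$, and for three groups $L\leq10$ and $n\geq16$.
In both cases $4n-3L>2n+1$. If every bundle had a chore of cost $10$ or at least
four chores, there would be at least $4n-3L$ chores. So some bundle has at most
three chores, each of cost less than $2$. The residual of the agent is therefore
less than $6\alpha<10$.

(c) For an agent of $N_T$, a subset of $T$ costs less than $1/\alpha$, by
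\eqref{eq:t} or \eqref{eq:u}. So its residual is less than $1$, and it cannot hold
a foreign chore together with another chore.

(d) Two foreign chores and any third chore give a residual of at least $2$. \qed
\end{proof}

\begin{lemma}[No common singleton]
\label{lem:singleton}
No bundle consists of a single common chore.
\end{lemma}

\begin{proof}
Otherwise every residual is at most $\alpha$. We show that each group $N_T$ then
holds at most $2|N_T|$ chores, which contradicts $m=2n+1$.

Suppose that $N_T$ is low. By Lemma~\ref{lem:basic}(c), those of its bundles that
are not singletons are disjoint subsets of $T$. So the group holds at most
$|N_T|+|T|-1\leq2|N_T|$ chores.

Suppose that $N_T$ is not low and that one of its agents holds three or more
chores. At least one of them is foreign. After a cheapest chore is removed, there
remain a foreign chore and a further chore of positive cost. So the residual is
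at least $1+t$ if $T\in\{A,B\}$, and at least $1+u$ if $T=D$. This exceeds
$\alpha$ by \eqref{eq:t} or \eqref{eq:u}. Hence every agent of $N_T$ holds at most
two chores. \qed
\end{proof}

So every singleton consists of a home chore of a low group. Together with
Lemma~\ref{lem:basic}(c), this gives the following.

\begin{corollary}
\label{cor:low}
Agents of low groups hold only home chores of low groups. In particular, they
hold no common chore, and some group is not low.
\end{corollary}

\subsection{Low Groups}

We now show that no group is low, beginning with the large one.

\begin{lemma}
\label{lem:D}
With three groups, $N_D$ is not low.
\end{lemma}

\begin{proof}
Suppose that it is. Since $k>|D|$, one of its agents holds a chore outside $D$.
By Corollary~\ref{cor:low}, exactly one of $N_A$ and $N_B$ is low. The rest of
the proof is symmetric in these two groups, so let it be $N_B$. The $6+k\geq10$
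agents of $N_B\cup N_D$ hold disjoint nonempty subsets of the ten chores in
$B\cup D$. Hence $k=4$, and $\{b_1\}$ is a bundle. The six agents of $N_A$ hold
all $16$ common chores. One of them holds at least three, so its residual is at
least $2$. But $\{b_1\}$ costs $h$ for it, and $\alpha h<2$. \qed
\end{proof}

\begin{lemma}[Marked singleton]
\label{lem:marked}
If some group is low, then some marked chore of a low group forms a singleton.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:D}, the low groups are among $N_A$ and $N_B$. Let there be
$g\in\{1,2\}$ low groups, with $j$ agents in total. They have $j+g$ home chores,
of which $j-g$ are not marked. By Corollary~\ref{cor:low}, the $j$ agents hold
only these $j+g$ chores. If $\sigma$ of the agents hold singletons, then
$\sigma+2(j-\sigma)\leq j+g$, that is, $\sigma\geq j-g$.

Suppose that none of these singletons is marked. Then $\sigma=j-g<j$, and every
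unmarked home chore of a low group forms a singleton. So some agent of a low
group holds at least two chores and has a positive residual. Its chore of cost
zero, $a_0$ or $b_0$, is unmarked and hence forms a singleton. This violates
$\alpha$-EFX. \qed
\end{proof}

\begin{lemma}
\label{lem:nolow}
No group is low.
\end{lemma}

\begin{proof}
Suppose that some group is low, and take a singleton as in
Lemma~\ref{lem:marked}. With three groups, it costs at most $h_4$ for the agents
of $N_D$, so their residuals are less than $2$ by \eqref{eq:hj}.

If $N_A$ and $N_B$ are both low, then by Corollary~\ref{cor:low} there are three
groups, and the $k$ agents of $N_D$ hold all $2k+8$ common chores. This
contradicts Lemma~\ref{lem:basic}(d).

So we can write $\{A,B\}=\{T,U\}$, where $N_T$ is the only low group. Its agents
hold only chores of $T$, so all chores of $S\cup U\cup D$ are held by
$N_U\cup N_D$. The marked singleton lies in $T$, and therefore
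\begin{equation}
  \tau_i(X_i)\leq\alpha h<2\qquad\text{for every }i\in N_U.
  \label{eq:upper}
\end{equation}
Thus Lemma~\ref{lem:basic}(d) applies to all agents of $N_U\cup N_D$. Let $r$ be
the number of agents of $N_U$ that hold a chore of $U$. We claim that one of them
holds at least $\ell+1$ chores of $U$.

\emph{Two groups.} The agents of $N_U$ hold all of $S\cup U$. Counting their
foreign chores gives $n-1\leq2|N_U|-r$, so
\[
  1\leq r\leq|N_U|-|N_T|+1.
\]
Hence $|N_U|=p$ and $|N_T|=q$, and the $p+1$ chores of $U$ lie in at most $p-q+1$
bundles. One bundle has all of them if $p=q$, and at least
$\lfloor p/2\rfloor+1$ of them if $p=q+1$.

\emph{Three groups.} As $N_D$ is not low, no chore of $D$ forms a singleton. By
Lemma~\ref{lem:basic}(b), these chores are held by $N_D$, so at least one agent of
$N_D$ holds a home chore. Let $x$ be the number of chores of $U$ held by $N_D$.
They are foreign to their holders. Counting the foreign chores of all agents of
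$N_U\cup N_D$ gives
\[
  (2k+8)+x\leq2(6+k)-r-1,
\]
that is, $r\leq3-x$. The agents of $N_U$ hold $7-x>2r$ chores of $U$, so one of
them holds at least three.

This proves the claim. Since $N_U$ is not low, the agent in the claim also holds
a foreign chore. Removing its cheapest home chore leaves a cost of at least
$1+\ell t$. By \eqref{eq:h}, this contradicts \eqref{eq:upper}. \qed
\end{proof}

\subsection{Pairs and One Triple}

By Lemma~\ref{lem:nolow}, no bundle is a subset of $A$, of $B$ or of $D$. With
Lemma~\ref{lem:singleton}, it follows that there is no singleton. As $m=2n+1$,
the allocation consists of $n-1$ pairs and one triple. Now
Lemma~\ref{lem:basic}(b) applies to every agent, so
\begin{equation}
  \text{every unmarked home chore is held by its own group.}
  \label{eq:stay}
\end{equation}

\begin{lemma}
\label{lem:nohelp}
No agent of $N_D$ holds a marked chore.
\end{lemma}

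\begin{proof}
All costs in this proof are those of $N_D$. Suppose that $N_D$ holds marked
chores. Let $y$ be the costliest of them, let $h_j$ be its cost, and let $Y$ be
its bundle. The holder of $Y$ has residual at least $h_j$.

We find a bundle $Z\neq Y$ that consists of one or two chores of $D$ and exactly
one other chore. Since $|Y|\leq3$, some chore of $D$ lies outside $Y$. If such a
chore lies in a pair, let $Z$ be that pair, which is not a subset of $D$.
Otherwise all chores of $D\setminus Y$ lie in the triple. Then $Y$ is a pair, so
the triple contains at least two chores of $D$. It is not a subset of $D$, and we
let $Z$ be the triple.

By \eqref{eq:stay}, an agent of $N_D$ holds $Z$. So the chore in $Z\setminus D$ is
common, or it is marked and cheaper than $y$. In both cases it costs at most
$h_{j-1}$. Hence $Z$ costs at most $h_{j-1}+2u$, which is less than $h_j/\alpha$
by \eqref{eq:hj}. This violates $\alpha$-EFX for the holder of $Y$. \qed
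\end{proof}

Call a pair \emph{mixed} if it has one chore of $A$ and one chore of $B$.

\begin{lemma}
\label{lem:mixed}
If an agent of $N_A$ holds a chore of $B$, then every chore of $A$ lies in a mixed
pair or in the triple. The same holds with $A$ and $B$ exchanged.
\end{lemma}

\begin{proof}
The agent has residual at least $h$. Consider a pair that contains a chore of $A$.
Its other chore is not in $A$, because $N_A$ is not low. It is not in $D$, by
\eqref{eq:stay} and Lemma~\ref{lem:nohelp}. It is not common, since the pair would
then cost at most $1+t$ for the agent, and $\alpha(1+t)<h$. So it is in $B$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:main}]
By \eqref{eq:stay} and Lemma~\ref{lem:nohelp}, all chores of $A\cup B$ are held by
$N_A\cup N_B$. If $N_A$ holds all of $A$, then one of its $p$ agents holds two
chores of $A$ and a foreign chore, and thus holds the triple. The same is true for
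$N_B$ and $B$. There is only one triple, so one of these groups holds a home chore
of the other. From now on we use only that $|A|\geq5$ and $|B|\geq5$, so we may
assume that an agent of $N_A$ holds a chore of $B$.

By \eqref{eq:stay}, the only chores of $B$ that $N_A$ can hold are $b_1$ and
$b_2$, and the only chores of $A$ that $N_B$ can hold are $a_1$ and $a_2$. Hence
each of the two groups holds at most two bundles that meet both $A$ and $B$.

The triple contains at most two chores of $A$, so by Lemma~\ref{lem:mixed} there
are at least three mixed pairs. One of them is held by $N_B$. Applying
Lemma~\ref{lem:mixed} to $N_B$ as well, we see that every chore of $A\cup B$ lies
in a mixed pair or in the triple.

If the triple meets both $A$ and $B$, there are at most three mixed pairs, and so
$|A|+|B|\leq9$. Otherwise one of $A$ and $B$ is covered by the at most four mixed
pairs and has at most four chores. Both cases are impossible. \qed
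\end{proof}

\section{The Lower Bounds}
\label{sec:bounds}

\subsection{Eight or More Agents}

\begin{proof}[of Theorem~\ref{thm:uniform}]
For $8\leq n\leq15$ we use two groups, with $p=\lceil n/2\rceil$ and
$q=\lfloor n/2\rfloor$. For $n\geq16$ we use three groups, with $k=n-12$. Let
$h=1.22$, and let $1\leq\alpha<1.06$.

If $n\leq12$ or $n\geq16$, then $p\leq6$ and $\ell\geq2$, and we take $t=0.15$.
Then $\alpha<1+t$ and
\[
  \alpha pt<0.954,\qquad \alpha(1+t)<1.219,\qquad
  \alpha h<1.2932<1.3\leq1+\ell t.
\]
If $13\leq n\leq15$, then $p\leq8$ and $\ell\geq3$, and we take $t=0.11$. Then
$\alpha<1+t$ and
\[
  \alpha pt<0.9328,\qquad \alpha(1+t)<1.1766,\qquad
  \alpha h<1.2932<1.33\leq1+\ell t.
\]
So \eqref{eq:t} and \eqref{eq:h} hold for every $n\geq8$.

For three groups we take $u=0.06$, which satisfies \eqref{eq:u}, and
\[
  (h_1,h_2,h_3,h_4)=(1.19,\ 1.39,\ 1.61,\ 1.84).
\]
For $j=1,\ldots,4$, the numbers $1.06\,(h_{j-1}+2u)$ are $1.1872$, $1.3886$,
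$1.6006$ and $1.8338$. Also $1.06\,h_4=1.9504$. So \eqref{eq:hj} holds.

By Proposition~\ref{prop:main}, there is no $\alpha$-EFX allocation. The instance
does not depend on $\alpha$, and multiplying its costs by $100$ makes them
integers between $0$ and $1000$. \qed
\end{proof}

\subsection{Eight Agents}

\begin{proof}[of Theorem~\ref{thm:eight}]
We use two groups with $p=q=\ell=4$, and take $t=(\sqrt2-1)/2$ and $h=3/2$. Let
$\gamma=1+t=(1+\sqrt2)/2$. Then
\[
  4\gamma t=1,\qquad
  \gamma(1+t)=\frac{3+2\sqrt2}{4}<\frac32,\qquad
  \gamma h<1.82<2\sqrt2-1=1+4t.
\]
So \eqref{eq:t} and \eqref{eq:h} hold whenever $1\leq\alpha<\gamma$, and
Proposition~\ref{prop:main} excludes $\alpha$-EFX allocations.

For the converse, give all of $B$ to one agent of $N_B$, and one common chore to
each of the other seven agents. Then add $\{a_0,a_1\}$, $\{a_2\}$, $\{a_3\}$ and
$\{a_4\}$ to the four bundles of $N_A$. Every agent finds the bundle of every
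other agent of cost at least $1$. The holder of $B$ has residual $4t<1$, and all
other residuals are at most $1+t$. So this allocation is $\gamma$-EFX. \qed
\end{proof}

\section{Shared Costliest Chores}
\label{sec:top}

The following proof runs Algorithm~1 of \cite{KMS} with one initial bundle that
is a pair.

\begin{proof}[of Theorem~\ref{thm:top}]
Number the agents $1,\ldots,n$. In the order $i=n,\ldots,1$, agent $i$ sets aside
a chore $e_i$ that is cheapest for it among the remaining chores outside $S$. Two
chores $x,y$ outside $S$ are left. Form $n$ bundles, namely $\{x,y\}$ and one
singleton for each chore of $S$. Then, in the order $i=1,\ldots,n$, add $e_i$ to a
bundle that is currently cheapest for agent $i$.

Give each bundle that has grown to the last agent that added a chore to it. These
agents are distinct. Give the other bundles to the other agents, one each.

Suppose that agent $i$ receives $Y\cup\{e_i\}$, where $Y$ is the bundle to which
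it added $e_i$. For agent $i$, the chore $e_i$ costs no more than any chore of
$S\cup\{x,y,e_1,\ldots,e_{i-1}\}$, so its residual is $c_i(Y)$. This was the least
cost of a bundle when $e_i$ was added, and bundles only grow. So the EFX condition
holds for $i$.

An agent with a singleton has residual zero. An agent $i$ that receives $\{x,y\}$
has residual $\max\{c_i(x),c_i(y)\}$. Every other bundle contains a chore of $S$
and hence costs at least this much. So the allocation is EFX. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{The constants.}
We do not claim that either constant is the best possible. Theorem~\ref{thm:eight}
is the most that Proposition~\ref{prop:main} can give, since \eqref{eq:t} implies
$\alpha(\alpha-1)<1/p\leq1/4$. The same inequality shows why we keep two of the
groups small as $n$ grows. We do not know whether two types of agents suffice for
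a lower bound that is independent of $n$, or whether the factor $2$ of
\cite{GargMurhekar} can be improved for $2n+1$ chores.

\paragraph{Fewer agents.}
The last step in the proof of Proposition~\ref{prop:main} needs five home chores
in each of two groups, so our lower bounds say nothing about $n\leq7$. For $n=3$
there is no jump at $2n+1$, because seven or eight chores always have an EFX
allocation \cite{Zhang}. Whether three agents always have one remains open.

\end{document}
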